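# A Homogeneous and Self-Dual Predictor-Corrector Algorithm for Second-Order Cone and Semidefinite Programming That Converges with the Ratio Test Alone

Claude

*Autonomous unpublished manuscript*

**Abstract:** We analyze the homogeneous and self-dual interior-point algorithm with Nesterov-Todd directions, Mehrotra's second-order corrector, and a step that goes a fixed fraction of the way to the boundary. No neighborhood, potential function or line search is used. The cone is any product of nonnegative orthants, second-order cones and semidefinite cones. We assume exact arithmetic and a common primal and dual step size of at most one. The centering parameter must be bounded below by a positive constant and satisfy an upper bound that the usual rules meet.

We prove that, from any interior starting point, the iterates stay in a fixed wide neighborhood of the central path. The residuals and the gap therefore converge linearly, at a rate independent of the problem data. In the limit, the algorithm finds an optimal pair whenever one with zero duality gap exists, and an infeasibility certificate whenever one exists. The guaranteed centrality is exponentially small in the dimension for linear programs and doubly exponentially small in general, so the iteration bound is not polynomial. It becomes polynomial if steps below a fixed threshold are shortened by an explicit formula.

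**Key words:** Conic programming, homogeneous and self-dual model, Mehrotra's predictor-corrector algorithm, step size, global convergence, infeasibility detection.

## 1 Introduction

We are concerned with the pair of conic programs

$$
\begin{array}{llll}
(P) & \text{minimize} & c^Tx & \text{subject to } Ax=b,\ x\in\mathcal K,\\
(D) & \text{maximize} & b^Ty & \text{subject to } A^Ty+z=c,\ z\in\mathcal K.
\end{array}
$$

Here $A$ has full row rank, and $\mathcal K$ is a product of half-lines, second-order cones and cones of real positive semidefinite matrices. On matrix blocks, $c^Tx$ denotes the trace inner product. The degree $\nu$ of $\mathcal K$ counts one for each half-line or second-order cone, and $h$ for each semidefinite cone of order $h$. Linear programming (LP) is the case with half-lines only.

Ye, Todd and Mizuno [17] showed that a homogeneous and self-dual model solves an LP, or detects its infeasibility, without a feasible starting point. Xu, Hung and Ye [15] simplified the model and implemented it. Their complexity theorem concerns iterates kept in a narrow neighborhood of the central path. Their code instead uses Mehrotra's corrector [11] and moves 0.99995 of the way to the boundary, a type of step rule already used in [10].

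The model was extended to conic programs (see [1][3][9]). The solvers CVXOPT [14] and ECOS [4] combine it with Nesterov-Todd directions [12], Mehrotra's corrector and a fixed step fraction.

The published convergence results that we know restrict the step further. Kojima, Megiddo and Mizuno [7] come closest. Their rules for LP use only ratio tests, but they damp the step when the distance to the boundary is small. Polynomial bounds for Mehrotra-type methods use neighborhoods or safeguards; see Zhang and Zhang [18], Salahi, Peng and Terlaky [13], and Koulaei and Terlaky [8]. Yamashita and Yang [16] recently analyzed an arc-search variant in the homogeneous model. Cartis [2] showed that a related method can fail. Its corrector is built from a direction that already contains the centering term.

The gap between theory and implementation matters particularly for the homogeneous model. The model always has the zero solution, and it may have many other solutions that say nothing about (P) and (D). The usual proof that an algorithm avoids them depends on the neighborhood, which the ratio test does not enforce.

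In this paper we show that the neighborhood need not be enforced. We assume exact arithmetic, a common step size of at most one, and a centering parameter that is bounded below and satisfies the mild upper bound in (6). For every fixed step fraction in $[1/2,1)$, the algorithm then has these properties:

- From any interior point, its iterates remain in a wide neighborhood whose size does not depend on $A$, $b$ or $c$.
- Its residuals and complementarity gap converge to zero linearly, also at a rate independent of $A$, $b$ and $c$.
- Every limit point is a maximally complementary solution of the model. It therefore gives an optimal pair with zero gap, or an infeasibility certificate, whenever one exists. No strict feasibility, strict complementarity or nondegeneracy is assumed.
- If steps below a fixed threshold are shortened by an explicit formula, then $O(\nu^4\log(1/\delta))$ iterations from the standard starting point reduce the residuals and the gap by a factor $\delta$.

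For the unmodified step our constants are very large, and we do not prove a polynomial bound.

The smallest complementarity product can decrease, so it does not serve as a measure of centrality by itself. We follow instead the sum of the $j$ smallest eigenvalues of the primal-dual product, for every $j$. We prove that this sum cannot decrease when it is separated from the next eigenvalue by a large enough gap. The main difficulty is that the primal and dual matrices do not commute, so that small and large eigenvalues interact.

## 2 The homogeneous and self-dual conic feasibility model

Write $u=(x,\tau)$, $v=(z,\kappa)$ and $w=(y,u,v)$, and define the residual

$$
r(w)=(\,b\tau-Ax,\ \ c\tau-A^Ty-z,\ \ c^Tx-b^Ty+\kappa\,).
$$

The conic form of the model in [15] is

$$
(HLF)\qquad r(w)=0,\qquad u,v\in\mathcal K\times R_+ .
$$

An *infeasibility certificate* is either a vector $y$ with $-A^Ty\in\mathcal K$ and $b^Ty>0$, or a vector $x\in\mathcal K$ with $Ax=0$ and $c^Tx<0$. The first proves that (P) is infeasible, and the second that (D) is. The following facts are known.

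**Theorem 1.**

i. *If $r(w)=r(w')=0$, then $u^Tv'+v^Tu'=0$. In particular $u^Tv=0$.*

ii. *(HLF) has a solution with $\tau>0$ if and only if (P) and (D) have optimal solutions with equal values. Such solutions are given by $(x,y,z)/\tau$.*

iii. *(HLF) has a solution with $\kappa>0$ if and only if an infeasibility certificate exists. In that case $x$ or $y$ is one.*

iv. *For LP, (HLF) has a solution with $\tau+\kappa>0$.*

Part i follows by substitution, parts ii and iii follow from i and weak duality, and part iv is due to Goldman and Tucker [5].

To treat all three kinds of cones together, we use a classical representation by symmetric matrices. It is needed only for the analysis.

Choose $h\ge1$ so that every second-order cone has dimension at most $h+1$, and put $\ell=2^{h-1}$. There are real symmetric matrices $\Gamma_1,\dots,\Gamma_h$ of order $2\ell$ that anticommute, have trace zero and satisfy $\Gamma_i^2=I$. For example, take

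$$
\Gamma_i=\begin{pmatrix}1&0\\0&-1\end{pmatrix}^{\otimes(i-1)}\otimes\begin{pmatrix}0&1\\1&0\end{pmatrix}\otimes I_2^{\otimes(h-i)} .
$$

Represent a second-order block $(x_0,x_1,\dots)$ by $x_0I+\sum_i x_i\Gamma_i$. Represent a scalar or semidefinite block $x$ by $x\otimes I_{2\ell}$. Then $u$ and $v$ become block diagonal matrices of order $p\ell$, where

$$
p=2(\nu+1).
$$

Membership in the cone becomes positive semidefiniteness, and the standard starting vector $e$ becomes $I$. The space $\mathcal J$ of all these matrices is closed under $B\circ B'=(BB'+B'B)/2$. Hence it is also closed under inverses, square roots and the operation $BB'B$.

Every eigenvalue of a matrix in $\mathcal J$ has multiplicity divisible by $\ell$. We divide all multiplicities by $\ell$, so that such a matrix has a list of $p$ eigenvalues. Accordingly, $\operatorname{tr}$ denotes the ordinary trace divided by $\ell$, also for submatrices. We write

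$$
\langle B,B'\rangle=\operatorname{tr}(B^TB'),\qquad \|B\|^2=\langle B,B\rangle ,
$$

and use $\|B\|_2$ for the spectral norm. Then $\operatorname{tr}(uv)=2u^Tv$, and $\|B\|_2\le\|B\|$ for $B\in\mathcal J$.

## 3 The algorithm and its convergence

Let $u,v\succ0$ and $\mu=u^Tv/(\nu+1)$. Let $G\in\mathcal J$ be the positive definite Nesterov-Todd scaling matrix, defined by $G^2vG^2=u$. For a direction $d=(d_y,d_u,d_v)$, put

$$
V=\frac{G^{-1}uG^{-1}}{\sqrt\mu}=\frac{GvG}{\sqrt\mu},\qquad
D_u=\frac{G^{-1}d_uG^{-1}}{\sqrt\mu},\qquad
D_v=\frac{Gd_vG}{\sqrt\mu}.
$$

The matrix $V^2$ is similar to $uv/\mu$. Denote its eigenvalues and their partial sums by

$$
\lambda_1\le\dots\le\lambda_p,\qquad \sigma_j=\lambda_1+\dots+\lambda_j .
$$

Thus $\sigma_p=p$ and $\lambda_1\le1$. The condition $\lambda_1\ge\beta$ defines the usual wide neighborhood.

The predictor direction $d^a$ solves

$$
r(d^a)=-r(w),\qquad V\circ(D^a_u+D^a_v)=-V^2 . \tag{1}
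$$

The combined direction $d$ solves

$$
r(d)=-\eta\, r(w),\qquad V\circ(D_u+D_v)=\gamma I-V^2-\omega\,D^a_u\circ D^a_v,\qquad \eta=1-\gamma . \tag{2}
$$

Here $\omega=1$ gives Mehrotra's corrector, and $\omega=0$ gives the plain Newton direction.

Both systems are square and nonsingular. Indeed, a solution with zero right-hand side has $D_u+D_v=0$ and, by Theorem 1, $\langle D_u,D_v\rangle=0$. So $d_u=d_v=0$, and then $A^Td_y=0$ gives $d_y=0$.

The following orthogonality relation is the conic form of the case $\eta=1-\gamma$ in Lemma 2 of [15].

**Lemma 2.** *We have $\langle D^a_u,D^a_v\rangle=\langle D_u,D_v\rangle=0$. A step of size $\alpha$ along $d$ multiplies both $r(w)$ and $\mu$ by $1-\alpha\eta$.*

**Proof.** The predictor is the case $\gamma=\omega=0$ of (2), and we treat it first. Once its orthogonality is known, taking traces in (2) gives, in both cases,

$$
\langle V,D_u+D_v\rangle=-\eta p . \tag{3}
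$$

Since $r(d+\eta w)=0$, Theorem 1 and (3) give

$$
0=\langle D_u+\eta V,D_v+\eta V\rangle=\langle D_u,D_v\rangle-\eta^2p+\eta^2p .
$$

Consequently

$$
\langle V+\alpha D_u,V+\alpha D_v\rangle=(1-\alpha\eta)p . \tag{4}
$$

The statement about $r(w)$ follows from linearity. □

Fix a step fraction $\rho\in[1/2,1)$ and a lower bound $g\in(0,1/2]$ for the centering parameter. Put

$$
\epsilon=1-\rho . \tag{5}
$$

**Generic conic HLF algorithm**

Start from any $w^0$ with $u^0,v^0\succ0$. Repeat:

1. Solve (1). Let $\alpha_a$ be the largest step in $[0,1]$ along $d^a$ that keeps $u,v\succeq0$.
2. Choose $\omega\in[0,1]$ and $\gamma$ with
$$
g\le\gamma\le1-g\alpha_a , \tag{6}
$$
and solve (2).
3. Let $\alpha_{\max}\in(0,\infty]$ be the largest step along $d$ that keeps $u,v\succeq0$. Choose $\alpha$ with
$$
\tfrac12\min\{1,\alpha_{\max}\}\le\alpha\le\min\{1,\rho\,\alpha_{\max}\}. \tag{7}
$$
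4. Set $w\leftarrow w+\alpha d$.

The standard choices $\gamma=\max\{g,(1-\alpha_a)^3\}$ and $\alpha=\min\{1,\rho\alpha_{\max}\}$ satisfy (6) and (7).

For one iteration, write

$$
R=D_u+D_v,\qquad X=V+\alpha D_u,\qquad Z=V+\alpha D_v .
$$

The ratio test (7) gives

$$
X\succeq\epsilon V,\qquad Z\succeq\epsilon V . \tag{8}
$$

Let $\hat\sigma_j$ be the sum of the $j$ smallest eigenvalues of $XZ$. By (4), the value of $\sigma_j$ at the next iterate is $\hat\sigma_j/(1-\alpha\eta)\ge\hat\sigma_j$.

The ordered eigenvalues of a product of two positive semidefinite matrices are nondecreasing in each factor. So (8) gives

$$
\hat\sigma_j\ge\epsilon^2\sigma_j . \tag{9}
$$

We next show that Mehrotra's corrector amounts to replacing $\gamma I$ by another positive definite target. The scalar form of this observation is used in [13].

**Lemma 3.** *There are a number $s\in[1,5/4]$ and matrices $T,U\in\mathcal J$ such that*

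$$
R=U-sV,\qquad V\circ U=T,\qquad T\succeq\gamma I,\qquad \|T\|\le p,\qquad \gamma V^{-1}\preceq U\preceq pV^{-1}.
$$

*Moreover,*

$$
\|R\|^2\le\frac{2p^2}{\lambda_1},\qquad \alpha\ge\frac{\lambda_1}{3p},\qquad \eta\ge g\sqrt{\lambda_1/p}. \tag{10}
$$

**Proof.** Let $\Delta=D^a_u-D^a_v$. Since $D^a_u+D^a_v=-V$, we have

$$
D^a_u\circ D^a_v=(V^2-\Delta^2)/4 .
$$

Also $\|\Delta\|^2=\|V\|^2=p$ by Lemma 2. The right-hand side of the second equation in (2) is therefore $T-sV^2$, where

$$
T=\gamma I+\omega\Delta^2/4,\qquad s=1+\omega/4 .
$$

We have $\|T\|\le\sqrt p+p/4\le p$. The solution of $V\circ U=T$ is

$$
U=2\int_0^\infty e^{-tV}Te^{-tV}\,dt .
$$

Hence $\gamma I\preceq T\preceq pI$ gives the two bounds on $U$.

In an eigenbasis of $V$,

$$
U_{ii'}=\frac{2T_{ii'}}{V_{ii}+V_{i'i'}} . \tag{11}
$$

Since $\langle U,V\rangle\ge0$, it follows that $\|R\|^2\le p^2/\lambda_1+s^2p\le2p^2/\lambda_1$.

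By orthogonality, $\|D_u\|,\|D_v\|\le\|R\|$. Hence $\alpha_{\max}\ge\sqrt{\lambda_1}/\|R\|\ge\lambda_1/(\sqrt2\,p)$. In the same way, $\alpha_a\ge\sqrt{\lambda_1/p}$. Now use (7) and (6). □

In particular,

$$
\alpha\gamma V^{-1}\preceq X+Z=(2-s\alpha)V+\alpha U\preceq 2V+\alpha pV^{-1}. \tag{12}
$$

The next lemma is the heart of the analysis. Put

$$
C=\Big(\frac{34p}{\epsilon^3g}\Big)^2 .
$$

**Lemma 4.** *Let $1\le j<p$. If*

$$
\lambda_1\lambda_{j+1}\ge C\sigma_j^2, \tag{13}
$$

*then $\hat\sigma_j\ge\sigma_j$. For LP, the weaker condition $\lambda_{j+1}\ge C\sigma_j$ is sufficient.*

**Proof.** Write $\sigma=\sigma_j$ and $\bar\lambda=\lambda_{j+1}$. Since $\sigma\ge\lambda_1$, either hypothesis gives

$$
C\sigma\le\bar\lambda\le p . \tag{14}
$$

Use an eigenbasis of $V$, and write $V=\operatorname{diag}(V_1,V_2)$, where $V_1$ belongs to $\lambda_1,\dots,\lambda_j$. Partition all matrices in the same way. Then

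$$
\operatorname{tr}V_1^2=\sigma,\qquad V_2^2\succeq\bar\lambda I,\qquad
\langle V_1,U_{11}\rangle=\operatorname{tr}T_{11}\ge g . \tag{15}
$$

We use the following comparison. Suppose that $X\succeq\operatorname{diag}(A_1,A_2)$ and $Z\succeq\operatorname{diag}(B_1,B_2)$, with all four blocks positive semidefinite. Then

$$
\hat\sigma_j\ge\min\{\operatorname{tr}(A_1B_1),\ \lambda_{\min}(A_2B_2)\}. \tag{16}
$$

To see this, consider the $j\ell$ smallest eigenvalues of $\operatorname{diag}(A_1B_1,A_2B_2)$, with ordinary multiplicities. If they are the eigenvalues of $A_1B_1$, monotonicity gives the first bound. Otherwise the largest of them is at least $\lambda_{\min}(A_2B_2)$, and so is the $j$th eigenvalue in the list for $XZ$.

Let $C_1=16/(\epsilon^2g)$. We distinguish two cases.

*Case 1: $\alpha\ge C_1\sigma$.* By (12) and (15), $\langle V_1,X_{11}+Z_{11}\rangle\ge\alpha g$. By symmetry we may assume that

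$$
\langle V_1,X_{11}\rangle\ge\alpha g/2 .
$$

From (12), $X_{22}\preceq(2+\alpha p/\bar\lambda)V_2$. Put

$$
\zeta=\frac{\epsilon}{4+2\alpha p/\bar\lambda} .
$$

Then $\zeta X_{22}\preceq(\epsilon/2)V_2$, and therefore

$$
(1-\zeta)\big(X_{22}-\tfrac\epsilon2V_2\big)\succeq X_{22}-\epsilon V_2 .
$$

It follows that

$$
X-\operatorname{diag}\big(\zeta X_{11},\tfrac\epsilon2V_2\big)\succeq
\begin{pmatrix}(1-\zeta)X_{11}&X_{12}\\X_{21}&(X_{22}-\epsilon V_2)/(1-\zeta)\end{pmatrix}\succeq0 .
$$

The last inequality holds because the displayed block matrix is congruent to $X-\operatorname{diag}(0,\epsilon V_2)$, which is positive semidefinite by (8).

Apply (16), using $Z\succeq\epsilon V$:

$$
\hat\sigma_j\ge\min\{\epsilon\zeta\alpha g/2,\ \epsilon^2\bar\lambda/2\}.
$$

The second term is at least $\sigma$ by (14). The first is

$$
\frac{\epsilon^2g}{8/\alpha+4p/\bar\lambda}\ge\frac{\epsilon^2g\,\sigma}{8/C_1+4p/C}\ge\sigma .
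$$

*Case 2: $\alpha<C_1\sigma$.* Define

$$
E_X=X_{12}\big(X_{22}-\tfrac\epsilon2V_2\big)^{-1}X_{21},
$$

and define $E_Z$ in the same way. By (8),

$$
X-\operatorname{diag}\big(0,\tfrac\epsilon2V_2\big)\succeq0,\qquad
X_{22}-\tfrac\epsilon2V_2\succeq\tfrac\epsilon2\sqrt{\bar\lambda}\,I .
$$

Taking Schur complements gives

$$
X\succeq\operatorname{diag}\big(X_{11}-E_X,\tfrac\epsilon2V_2\big)\succeq0,
\qquad
\operatorname{tr}E_X\le\frac{2\|X_{21}\|^2}{\epsilon\sqrt{\bar\lambda}} . \tag{17}
$$

The same statements hold for $Z$. Since $\epsilon^2\bar\lambda/4\ge\sigma$, by (16) it suffices to prove that

$$
F:=\langle X_{11}-E_X,\ Z_{11}-E_Z\rangle\ge\sigma .
$$

We first bound the loss due to $E_X$ and $E_Z$. By (12) and (13), both $\|X_{11}\|_2$ and $\|Z_{11}\|_2$ are at most

$$
2\sqrt\sigma+\frac{\alpha p}{\sqrt{\lambda_1}}
\le(2+C_1p)\frac{\sigma}{\sqrt{\lambda_1}}
\le\frac{17p}{\epsilon^2g}\sqrt{\frac{\bar\lambda}{C}}
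=\frac\epsilon2\sqrt{\bar\lambda}.
$$

Together with (17) and $\langle E_X,E_Z\rangle\ge0$, this gives

$$
F\ge\langle X_{11},Z_{11}\rangle-\|X_{21}\|^2-\|Z_{21}\|^2 . \tag{18}
$$

This is the only place where (13) is needed in place of (14). For LP all matrices are diagonal, so $E_X=E_Z=0$ and (18) is immediate.

Orthogonality compensates for the loss in (18). By Lemma 2,

$$
\langle(D_u)_{11},(D_v)_{11}\rangle=-2\langle(D_u)_{21},(D_v)_{21}\rangle-\langle(D_u)_{22},(D_v)_{22}\rangle .
$$

The first term on the right equals $\|(D_u)_{21}\|^2+\|(D_v)_{21}\|^2-\|R_{21}\|^2$. The second is at least $-\|R_{22}\|^2/4$. Also $X_{21}=\alpha(D_u)_{21}$ and $Z_{21}=\alpha(D_v)_{21}$. Expanding $\langle X_{11},Z_{11}\rangle$ in (18) and using (15), we obtain

$$
F\ge\sigma+\alpha(g-s\sigma)-\alpha^2\big(\|R_{21}\|^2+\tfrac14\|R_{22}\|^2\big). \tag{19}
$$

The last bracket does not involve the reciprocals of the small eigenvalues. Indeed, (11) gives

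$$
\|R_{21}\|^2\le\frac{4\|T_{21}\|^2}{\bar\lambda},\qquad
\|R_{22}\|^2\le\frac{\|T_{22}\|^2}{\bar\lambda}+s^2p .
$$

Since $2\|T_{21}\|^2+\|T_{22}\|^2\le p^2$ and $\bar\lambda\le p$, the bracket is at most $3p^2/\bar\lambda$. Finally, (14) gives

$$
s\sigma+\frac{3p^2\alpha}{\bar\lambda}\le\frac{5p/4+3p^2C_1}{C}\le\frac{50p^2}{\epsilon^2g\,C}\le g .
$$

Thus $F\ge\sigma$ by (19). □

Let $\beta_0$ be the value of $\lambda_1$ at the starting point. It equals one for $u^0=v^0=e$. Define

$$
H=\Big(\frac{50p}{\epsilon^5g}\Big)^2,\qquad
\beta=\begin{cases}\beta_0\,H^{\,1-p}&\text{for LP,}\\[2pt] \beta_0\,H^{\,1-2^{p-1}}&\text{otherwise.}\end{cases} \tag{20}
$$

**Lemma 5.** *Every iterate of the generic algorithm satisfies $\lambda_1\ge\beta$.*

**Proof.** Let $t_1=\beta$. Put $t_{j+1}=Ht_j$ for LP, and $t_{j+1}=Ht_j^2/t_1$ otherwise. In both cases $t_{j+1}\ge Ht_j$ and $t_p=\beta_0$. Note also that $H\ge2C\epsilon^{-4}$.

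We prove that every iterate satisfies

$$
\sigma_j\ge t_j\qquad(j=1,\dots,p). \tag{21}
$$

At the start, $\sigma_j\ge\beta_0\ge t_j$. The inequality for $j=p$ always holds, since $\sigma_p=p$. Suppose that (21) holds at the current iterate, and let $j<p$.

If $\sigma_j\ge\epsilon^{-2}t_j$, then $\hat\sigma_j\ge t_j$ by (9). Otherwise $\sigma_j<\epsilon^{-2}t_j\le t_{j+1}/2$, and so

$$
\lambda_{j+1}=\sigma_{j+1}-\sigma_j\ge t_{j+1}/2 .
$$

For LP this gives $\lambda_{j+1}\ge Ht_j/2\ge C\sigma_j$. In the general case it gives

$$
\lambda_1\lambda_{j+1}\ge t_1t_{j+1}/2=Ht_j^2/2\ge C\sigma_j^2 .
$$

In either case Lemma 4 yields $\hat\sigma_j\ge\sigma_j\ge t_j$. The next value of $\sigma_j$ is at least $\hat\sigma_j$, so (21) is preserved. □

It remains to identify the limits. The argument is the usual one for wide neighborhoods; compare Güler and Ye [6] and [15][17]. Put $\theta_k=\mu_k/\mu_0$. For a solution $w^*$ of (HLF) with $(u^*,v^*)\ne0$, define its size by

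$$
\xi=(u^*)^Tv^0+(v^*)^Tu^0>0 .
$$

**Lemma 6.** *The iterates are bounded. If $\lambda_1\ge\beta$ at iterate $k$, then for every such $w^*$,*

$$
u^k\succeq\frac{\beta\mu_0}{2\xi}\,u^*,\qquad
v^k\succeq\frac{\beta\mu_0}{2\xi}\,v^*,\qquad
\tau^*\kappa_k+\kappa^*\tau_k\le\xi\theta_k . \tag{22}
$$

**Proof.** By Lemma 2, $r(w^k-\theta_kw^0)=0$. Applying Theorem 1 to this vector alone gives

$$
(u^k)^Tv^0+(v^k)^Tu^0=(\nu+1)\mu_0(1+\theta_k).
$$

Thus $u^k$ and $v^k$ are bounded. So is $y^k$, because the residual is bounded and $A$ has full row rank.

Applying Theorem 1 to the same vector and $w^*$ gives

$$
(u^*)^Tv^k+(v^*)^Tu^k=\xi\theta_k .
$$

All contributions to the left-hand side are nonnegative, which proves the last inequality in (22). Furthermore, $(v^k)^{1/2}u^*(v^k)^{1/2}$ is a positive semidefinite element of $\mathcal J$ with trace at most $2\xi\theta_k$. Hence

$$
u^*\preceq2\xi\theta_k\,(v^k)^{-1}.
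$$

On the other hand, $\lambda_1\ge\beta$ means that $u^k\succeq\beta\mu_k(v^k)^{-1}$. This proves the first inequality in (22), and the second is symmetric. □

Call a solution of (HLF) *maximally complementary* if its pair $(u,v)$ dominates, in the cone order, a positive multiple of the pair of any other solution. We can now state the main result.

**Theorem 7.** *Let $A$ have full row rank. Run the generic algorithm in exact arithmetic from any interior point, with $\gamma$ and $\alpha$ satisfying (6) and (7). Let $\beta$ be given by (20), and put $q=(g/3)(\beta/p)^{3/2}$. Then:*

i. *We have $r(w^k)=\theta_kr(w^0)$, $\mu_k=\theta_k\mu_0$ and $\theta_k\le(1-q)^k$. The number $q$ depends only on $\nu$, $\rho$, $g$, $\beta_0$ and whether the problem is an LP.*

ii. *The iterates are bounded, and every limit point is a maximally complementary solution of (HLF).*

iii. *If (P) and (D) have optimal solutions with equal values, then $\inf_k\tau_k>0$ and $\kappa_k=O(\theta_k)$. The points $(x^k,y^k,z^k)/\tau_k$ have residuals and duality gap $O(\theta_k)$, and all their limit points are optimal.*

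iv. *If an infeasibility certificate exists, then $\inf_k\kappa_k>0$ and $\tau_k=O(\theta_k)$. Every limit point of the iterates contains a certificate.*

v. *In all remaining cases, $\tau_k\to0$ and $\kappa_k\to0$. These cases do not occur for LP.*

**Proof.** Lemmas 3 and 5 give $\alpha\eta\ge q$ in every iteration, so i follows from Lemma 2. The residuals tend to zero, and hence every limit point solves (HLF). Lemma 6 then gives ii.

For iii, apply (22) to a solution with $\tau^*=1$. It gives $\tau_k\ge\beta\mu_0/(2\xi)$ and $\kappa_k\le\xi\theta_k$. The quantity $c^Tx^k-b^Ty^k$ is the last component of $r(w^k)$ minus $\kappa_k$, so it is also $O(\theta_k)$.

For iv, apply (22) to a solution with $\kappa^*=1$, and use Theorem 1.

In the remaining cases every solution of (HLF) has $\tau=\kappa=0$, and therefore so does every limit point. Part iv of Theorem 1 excludes this for LP. □

## 4 Implementation

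We now relate the theorem to the choices made in codes and give two estimates with polynomial constants.

### Choosing the centering parameter

The rule of [15] keeps $\gamma$ in $[10^{-4},10^{-1}]$, except when the predictor reduces $\mu$ by a factor of at least 100. If the lower bound $10^{-4}$ is imposed in that case too, then (6) holds. The cubic rule $\gamma=(1-\alpha_a)^3$ of [4][14] satisfies (6) once it is bounded below by any fixed $g\in(0,1/2]$.

Without a lower bound on $\gamma$, we obtain a weaker statement for the cubic rule. Fix $\delta\in(0,1/2]$. If $1-\alpha_a\le\delta$ in some iteration, then the predictor point $w+\alpha_ad^a$ has reduced $r(w)$ and $\mu$ by the factor $\delta$. Until that happens, (6) holds with $g=\delta^3$. So an iterate or a predictor point achieves this reduction within a number of iterations independent of $A$, $b$ and $c$. We do not claim parts ii–iv of Theorem 7 for this variant.

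### Centrality after a long step

The bound (20) allows for long sequences of very short steps. A single long step restores polynomial centrality, however badly centered the preceding iterate was.

**Lemma 8.** *After a step with parameters $\alpha\le\min\{1,\rho\alpha_{\max}\}$ and $\gamma$, the new iterate satisfies*

$$
\lambda_1\ge\frac{(\epsilon\alpha\gamma)^2}{16p}.
$$

**Proof.** Put $a=\epsilon\alpha\gamma$ and $S=X+Z$. By (8) and (12),

$$
S^{-1}\preceq X/a,\qquad S^{-1}\preceq Z/a .
$$

Let $\lambda$ and $\Lambda$ be the smallest and largest eigenvalues of $XZ$. Take an eigenvector $f$ for $\lambda$, put $f'=Zf/\sqrt\lambda$, and normalize so that $f^Tf'=1$. Then

$$
Zf=\sqrt\lambda f',\qquad Xf'=\sqrt\lambda f,\qquad f^TZf=f'^TXf'=\sqrt\lambda .
$$

The vectors $n=S^{-1}f$ and $n'=S^{-1}f'$ therefore satisfy

$$
n^TSn\le\sqrt\lambda/a,\qquad n'^TSn'\le\sqrt\lambda/a .
$$

Since $S^2=XS+SZ+ZX-XZ$,

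$$
1=n^TS^2n'=\sqrt\lambda\,(n^TSn+n'^TSn')+n^T(ZX-XZ)n' .
$$

We have $\|Z^{1/2}X^{1/2}\|_2=\sqrt\Lambda$ and $X,Z\preceq S$. By the Cauchy-Schwarz inequality, each of $|n^TZXn'|$ and $|n^TXZn'|$ is at most $\sqrt{\Lambda\lambda}/a$. Thus

$$
1\le4\sqrt{\Lambda\lambda}/a .
$$

Finally, $\Lambda\le p$ by (4), and the new value of $\lambda_1$ is at least $\lambda$. □

At any iterate, (22) can therefore be used with $\beta=(\epsilon\alpha\gamma)^2/(16p)$, where $\alpha$ and $\gamma$ belong to the last step.

### A safeguard for short steps

Fix a threshold $\bar\alpha\in(0,1/2]$, and add the following instruction at the end of Step 3:

$$
\text{if }\alpha<\bar\alpha,\text{ replace }\alpha\text{ by }\min\{\alpha,\ \gamma/\|R\|^2\}. \tag{23}
$$

This is in the spirit of the rules of [7]. It involves no centrality test and leaves all steps of size at least $\bar\alpha$ unchanged.

**Theorem 9.** *Under the assumptions of Theorem 7, with the additional instruction (23), its conclusions hold with*

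$$
\beta=\min\Big\{\beta_0,\ \frac{(\epsilon g\bar\alpha)^2}{16p}\Big\},\qquad
q=\frac{g^2\beta^{3/2}}{2p^{5/2}},
$$

*where $q$ now also depends on $\bar\alpha$. In particular, for fixed $\rho$, $g$, $\bar\alpha$ and $u^0=v^0=e$, the algorithm reaches $\theta_k\le\delta$ in $O(\nu^4\log(1/\delta))$ iterations.*

**Proof.** We show by induction that $\lambda_1\ge\beta$. After a step with $\alpha\ge\bar\alpha$, this follows from Lemma 8.

For any other step, $\alpha\le1/2$ and $\alpha\|R\|^2\le\gamma$. Orthogonality gives $\|D_u-D_v\|=\|R\|$, so

$$
D_u\circ D_v\succeq-\tfrac14(D_u-D_v)^2\succeq-\tfrac14\|R\|^2I .
$$

By Lemma 3,

$$
X\circ Z=(1-s\alpha)V^2+\alpha T+\alpha^2D_u\circ D_v
\succeq\big[(1-s\alpha)\beta+\tfrac34\alpha\gamma\big]I\succeq\beta I .
$$

The eigenvalues of $XZ$ are real, and each is at least the smallest eigenvalue of its symmetric part $X\circ Z$. This completes the induction.

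By (10), every step satisfies $\alpha\ge g\beta/(2p^2)$ and $\eta\ge g\sqrt{\beta/p}$. Hence $\alpha\eta\ge q$. The rest of the proof of Theorem 7 applies without change. □

### Stopping criteria

The code of [15] reports optimality when the relative residuals and gap are small. It reports infeasibility when $\mu$ and $\tau/\kappa$ are small. By Theorem 7, for any positive tolerances, the first test is eventually met in case iii and the second in case iv. For LP, one of these two cases always occurs.

The second test can also be interpreted at a finite iterate. If there is a solution with $\tau^*=1$ and size $\xi$, then (22) gives

$$
\frac{\tau_k}{\kappa_k}\ge\frac{\beta\mu_0}{2\xi^2\theta_k}.
$$

Thus the test can be met by a solvable problem only if every optimal pair has correspondingly large size. Lemma 8 makes this bound explicit in terms of the last step.

### Primal and dual step sizes

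Xu, Hung and Ye also allow different primal and dual step sizes, followed by a rescaling. Our results do not cover that technique, since Lemma 2 and inequality (19) use a common step. We have not analyzed rounding errors or nonsymmetric cones. It remains open whether the generic algorithm without (23) has polynomial iteration complexity.

## References

[1] E. D. Andersen, C. Roos and T. Terlaky, On implementing a primal-dual interior-point method for conic quadratic optimization, Mathematical Programming 95 (2003) 249.

[2] C. Cartis, Some disadvantages of a Mehrotra-type primal-dual corrector interior point algorithm for linear programming, Applied Numerical Mathematics 59 (2009) 1110.

[3] E. de Klerk, C. Roos and T. Terlaky, Initialization in semidefinite programming via a self-dual skew-symmetric embedding, Operations Research Letters 20 (1997) 213.

[4] A. Domahidi, E. Chu and S. Boyd, ECOS: An SOCP solver for embedded systems, in: *Proceedings of the European Control Conference* (2013) p. 3071.

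[5] A. J. Goldman and A. W. Tucker, Theory of linear programming, in: *Linear Inequalities and Related Systems*, ed. H. W. Kuhn and A. W. Tucker (Princeton University Press, Princeton, NJ, 1956) p. 53.

[6] O. Güler and Y. Ye, Convergence behavior of interior-point algorithms, Mathematical Programming 60 (1993) 215.

[7] M. Kojima, N. Megiddo and S. Mizuno, Theoretical convergence of large-step primal-dual interior point algorithms for linear programming, Mathematical Programming 59 (1993) 1.

[8] M. H. Koulaei and T. Terlaky, On the complexity analysis of a Mehrotra-type primal-dual feasible algorithm for semidefinite optimization, Optimization Methods and Software 25 (2010) 467.

[9] Z.-Q. Luo, J. F. Sturm and S. Zhang, Conic convex programming and self-dual embedding, Optimization Methods and Software 14 (2000) 169.

[10] K. A. McShane, C. L. Monma and D. F. Shanno, An implementation of a primal-dual interior point method for linear programming, ORSA Journal on Computing 1 (1989) 70.

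[11] S. Mehrotra, On the implementation of a primal-dual interior point method, SIAM Journal on Optimization 2 (1992) 575.

[12] Yu. E. Nesterov and M. J. Todd, Primal-dual interior-point methods for self-scaled cones, SIAM Journal on Optimization 8 (1998) 324.

[13] M. Salahi, J. Peng and T. Terlaky, On Mehrotra-type predictor-corrector algorithms, SIAM Journal on Optimization 18 (2007) 1377.

[14] L. Vandenberghe, The CVXOPT linear and quadratic cone program solvers, Technical report, University of California, Los Angeles (2010).

[15] X. Xu, P.-F. Hung and Y. Ye, A simplified homogeneous and self-dual linear programming algorithm and its implementation, Annals of Operations Research 62 (1996) 151.

[16] M. Yamashita and Y. Yang, A one-factorization predictor-corrector long-step arc-search method and a curvature-amplified variant for semidefinite programming with a homogeneous self-dual embedding, arXiv:2609.34275 (2026).

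[17] Y. Ye, M. J. Todd and S. Mizuno, An $O(\sqrt nL)$-iteration homogeneous and self-dual linear programming algorithm, Mathematics of Operations Research 19 (1994) 53.

[18] Y. Zhang and D. Zhang, On polynomiality of the Mehrotra-type predictor-corrector interior-point algorithms, Mathematical Programming 68 (1995) 303.
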